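\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\PR}{\mathbb P}
\newcommand{\EX}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}[1]{\ensuremath{(\mathrm T_{#1})}}
\newcommand{\D}{\ensuremath{(\mathrm D)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Sharp conditions for the local REM]{The local REM for number partitioning: sharp conditions on the tail and the density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The local REM conjecture for number partitioning makes two assertions about the levels just above a fixed energy: their positions are asymptotically Poisson, and their rescaled overlaps are asymptotically standard normal. Borgs, Chayes, Mertens and Nair proved both for i.i.d.\ weights with finite variance and a density in $L^{1+\epsilon}$. We determine how far these hypotheses can be relaxed. Under a condition on the density slightly weaker than $L\log L$, we give a necessary and sufficient condition on the tail for each assertion, allowing a random energy scale in the first. The two conditions are different. The critical moment is $1$ for the energies and $4/3$ for the overlaps, and there are bounded densities with Poisson energies whose overlaps are not standard normal. Both assertions hold for Cauchy weights. The condition on the density is also sharp: it is necessary for monotone densities on the half-line, and no Orlicz function of smaller order than $y\log y$ suffices.
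\end{abstract}

\maketitle

\section{Introduction}

The energy levels of many disordered systems, seen at the scale of their spacing, behave like those of the random energy model (REM), in which all energies are independent. Bauke and Mertens \cite{BM} proposed that this behavior is universal. In this paper we ask for which distributions of the disorder it occurs in the model where it was first found, random number partitioning.

An instance of this problem consists of $n$ weights $X=(X_1,\dots,X_n)$, to be split into two groups with nearly equal sums. A partition is a pair $\pm\sigma$ of spin configurations in $\{-1,1\}^n$, and we represent it by the one with $\sigma_1=1$. Its \emph{energy} is
\[
E(\sigma)=n^{-1/2}\,|\sigma\cdot X| ,
\]
and the \emph{rescaled overlap} of two partitions is $n^{-1/2}\sigma\cdot\sigma'$. We take the weights to be independent with a common density $\rho$.

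The order of magnitude of the optimum was found by Karmarkar, Karp, Lueker and Odlyzko \cite{KKLO}. Mertens \cite{Mer} predicted that the lowest energies form a Poisson process, and Borgs, Chayes and Pittel \cite{BCP} proved this for uniform weights. Bauke, Franz and Mertens \cite{BFM} then conjectured that the levels above any fixed energy are Poisson and have standard normal rescaled overlaps. Borgs, Chayes, Mertens and Nair \cite{BCMN1} proved this \emph{local REM conjecture} whenever
\begin{equation}\label{old}
\EX X_1^2<\infty\qquad\text{and}\qquad\int\rho^{1+\epsilon}<\infty\ \text{ for some }\epsilon>0 .
\end{equation}

Later work has dealt with growing energies \cite{BCMN2}, other Hamiltonians \cite{BK} and randomly diluted configuration spaces \cite{BGK,CF}. For non-Gaussian mean-field models, Bovier and Kurkova \cite{BK} assume a third moment and decay of the characteristic function, and they remark that the decay assumption is not optimal. The recent theorem of Concetti and Franchini \cite{CF} on the diluted model also assumes a third moment. As far as we know, \eqref{old} has remained the weakest hypothesis under which the conjecture was proved.

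We replace both parts of \eqref{old} by sharp conditions. For densities in a class slightly larger than $L\log L$, we characterize the tails for which the energies are Poisson after a possibly random rescaling, and the tails for which the overlaps are standard normal. The second class is strictly smaller than the first, so the two halves of the conjecture are not equivalent.

An informal calculation shows where the difference comes from. Suppose one weight has size $M$ and the others have size about $1$. In a nearly balanced partition the small weights must offset the large one, so their spins have a bias of order $M/n$. If $M\ll n$, this costs a vanishing fraction of the entropy and changes only the density of levels. But it adds about $M^2/n$ to $\sigma\cdot\sigma'$, which is visible on the scale $\sqrt n$ once $M$ reaches $n^{3/4}$. The scales $n$ and $n^{3/4}$ correspond to moments of order $1$ and $4/3$. Moments do not give the exact criteria, because large weights can also offset one another, as they do in the Cauchy case.

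\section{Statement of Results}

Fix $\alpha\ge0$ and put $a=\alpha\sqrt n$. Let $E^{(1)}<E^{(2)}<\cdots$ be the energies that are at least $\alpha$. They are almost surely distinct, and their number tends to infinity. Let $\sigma^{(1)},\sigma^{(2)},\dots$ be the corresponding partitions, and set $Q_{ij}=n^{-1/2}\sigma^{(i)}\cdot\sigma^{(j)}$. We write $\Gamma_1<\Gamma_2<\cdots$ for the points of a Poisson process of rate one on $[0,\infty)$, and $\Rightarrow$ for convergence in distribution.

\begin{definition}
The \emph{energy property} holds if there are random variables $L_n\geq0$ such that, for every $l$,
\begin{equation}\label{energy}
L_n\,(E^{(1)}-\alpha,\dots,E^{(l)}-\alpha)\Rightarrow(\Gamma_1,\dots,\Gamma_l).
\end{equation}
The \emph{overlap property} holds if $Q_{ij}$ converges in distribution to a standard normal variable for all $i<j$.
\end{definition}

The scale will be expressed through the number of levels in a window of length $n^{-1/2}$,
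\[
\Lambda_n=\#\{\sigma\in\{-1,1\}^n:\ a\le\sigma\cdot X\le a+1\}.
\]
Our condition on the density is
\begin{equation}\tag{D}
t\,\PR\bigl(\rho(X_1)>e^t\bigr)\to0\qquad(t\to\infty).
\end{equation}
It holds whenever $\int\rho\log_+\rho<\infty$. To state the conditions on the tail, let $F(x)=\PR(|X_1|>x)$ and, for $0\le\gamma\le1$,
\[
\Phi_\gamma(x)=\frac1{F(x)}\,\EX\Bigl[\min\Bigl\{\frac{|X_1|}x,\ \frac{X_1^2}{x^2F(x)^\gamma}\Bigr\};\ |X_1|\le x\Bigr],
\]
with $\Phi_\gamma(x)=\infty$ if $F(x)=0$. The conditions are
\begin{equation}\tag{$\mathrm T_\gamma$}
\Phi_\gamma(x)\to\infty\qquad(x\to\infty).
\end{equation}
They become weaker as $\gamma$ increases. Our main result is the following.

\begin{theorem}\label{main}
Let $\rho$ satisfy \D, and let $\alpha\ge0$.
\begin{enumerate}
\item[(i)] The energy property holds if and only if \T1 holds. In that case one can take $L_n=\sqrt n\,\Lambda_n$.
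\item[(ii)] The overlap property holds if and only if \T{1/2} holds. In that case the variables $Q_{ij}$, $i<j\le l$, are asymptotically independent of each other and of the rescaled energies.
\item[(iii)] For $1/2<\gamma\le1$, we have $n^{-\gamma}\sigma^{(1)}\cdot\sigma^{(2)}\to0$ in probability if and only if \T\gamma{} holds.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem}
The ratio $\EX[|X_1|;|X_1|\le x]/(xF(x))$ lies between $\Phi_1(x)$ and $\Phi_1(x)+1$. Thus \T1 says that this ratio tends to infinity. This is the classical condition for $\max_i|X_i|/\sum_i|X_i|\to0$ in probability \cite{OB}. At the other end, \T0 is L\'evy's condition for the domain of attraction of the normal law. The criterion for the overlaps interpolates between these two.
\end{remark}

\begin{corollary}\label{moments}
For every $\alpha\ge0$ the following statements hold.
\begin{enumerate}
\item[(i)] Under \D, the energy property holds if $\EX|X_1|<\infty$, and both properties hold if $\EX|X_1|^{4/3}<\infty$.
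\item[(ii)] For every $0<p<4/3$ there is a bounded density with finite $p$-th moment for which the energy property holds and the overlap property fails. For every $0<p<1$ there is one for which both fail.
\item[(iii)] Under \D, if $F$ is regularly varying of index $-\theta<0$, then both properties hold when $\theta\ge1$, and both fail when $\theta<1$.
\end{enumerate}
\end{corollary}

The next theorem shows in what sense \D{} is sharp.

\begin{theorem}\label{density}
Let $\alpha\ge0$.
\begin{enumerate}
\item[(i)] If $\rho$ is supported on $[0,\infty)$, is non-increasing there, and violates \D, then both properties fail.
\item[(ii)] If $\Theta\ge0$ is increasing and $\Theta(y)=o(y\log y)$ as $y\to\infty$, then both properties fail for some density on $[0,1]$ with $\int_0^1\Theta(\rho)<\infty$.
\end{enumerate}
\end{theorem}

For non-increasing densities on the half-line, Theorems \ref{main} and \ref{density} therefore decide both properties with no standing assumption. Our last result identifies the scale.

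\begin{theorem}\label{scale}
Assume \D{} and \T1. Every $L_n$ for which \eqref{energy} holds for all $l$ satisfies $L_n/(\sqrt n\Lambda_n)\to1$ in probability. Moreover:
\begin{enumerate}
\item[(i)] If $v=\EX X_1^2<\infty$, then $2^{-n}\sqrt n\Lambda_n\to(2\pi v)^{-1/2}e^{-\alpha^2/2v}$ in probability. If $v=\infty$, the limit is $0$.
\item[(ii)] If $F$ is regularly varying of index $-\theta$ with $1\le\theta<2$, and $nF(b_n)=1$, then
\[
2^{-n}b_n\Lambda_n\Rightarrow G=\frac1{2\pi}\int_\R\prod_{k\ge1}\cos\bigl(u\Gamma_k^{-1/\theta}\bigr)\,du .
\]
The variable $G$ is positive and not constant. The rescaled optimum $2^nb_n^{-1}\min_\sigma|\sigma\cdot X|$ converges in distribution to $\Gamma/G$, where $\Gamma$ is exponential with mean one and independent of $G$.
\end{enumerate}
\end{theorem}

Part (i) recovers the normalization of \cite{BCMN1}. It also shows that, under \D, the scale can be taken to be a constant multiple of $2^n$ exactly when the variance is finite. Part (ii) shows that a random scale cannot be avoided in general.

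\section{Proof of Theorem \ref{main}}

\subsection{Outline of the Proof}

The proof in \cite{BCMN1} computes factorial moments averaged over all the weights. In our setting the density of levels can fluctuate by more than any power of $n$, so we condition on most of the weights.

We first study windows of length one for $\sigma\cdot X$. Under \T\gamma{} they contain $2^ne^{-o(n^\gamma)}$ configurations, evenly spread. To reach the scale of the level spacing, we regard the spectrum as a union of $2^{m-1}$ sparse sets, shifted by the signed sums of the first $m$ weights. Averaging over these $m$ weights gives a Poisson limit as $n\to\infty$ and then $m\to\infty$. The same argument shows that the configurations of neighboring levels behave like independent samples from windows of length one. Hypercontractivity then controls their overlaps. For the converse, we show that when \T\gamma{} fails, the largest weight forces a bias on the other spins.

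Throughout, $X_1,X_2,\dots$ is a single infinite sequence, and ``whp'' means with probability tending to one. Intervals $I$ are bounded and have positive length. Constants $c,C>0$ may depend on $\rho$, $\alpha$ and $I$, and $|u|$ is the Euclidean norm. In Subsections \ref{s:local} and \ref{s:balance} we use only that $0\le a=O(\sqrt n)$. Their results therefore apply, with the same $a$, after a fixed number of weights has been removed.

\subsection{Local Estimates}\label{s:local}

Given $X$, let $P_\lambda$ be the product measure on spins under which $\sigma_i$ has mean $\tanh(\lambda X_i)$. In particular $P_0$ is uniform. For a set $A$ of indices write $S_A=\sum_{i\in A}\sigma_iX_i$.

We use the following standard device for local limit theorems. The indicator of an interval lies between two continuous integrable functions whose Fourier transforms have compact support and whose integrals are arbitrarily close \cite{Va}. For such a function $g$ and any random variable $S$,
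\begin{equation}\label{fourier}
\EX g(S)=\frac1{2\pi}\int\hat g(f)\,\EX e^{ifS}\,df .
\end{equation}

Fix $K$ with $F(K)<1$, and let $B=\{i\le n:|X_i|\le K\}$. Apply the uniform law of large numbers to $(\sin(fx)/f)^2\one_{|x|\le K}$, whose mean is positive and continuous in $f$. It shows that almost surely, for each $f_0$ and all large $n$,
\begin{equation}\label{sin}
\sum_{i\in B}\sin^2(fX_i)\ge c(f_0)\,nf^2\qquad(|f|\le f_0).
\end{equation}
Let $\mu(\lambda)$ be the mean of $S_B$ under $P_\lambda$. The variance is $\mu'(\lambda)$, which lies between $cn$ and $Cn$ for $|\lambda|\le1$ and large $n$.

\begin{lemma}\label{llt}
There is $c_0>0$ such that almost surely, for every interval $I$, uniformly in $|\lambda|\le1/2$ and $|d|\le c_0n$,
\[
P_\lambda\bigl(S_B\in\mu(\lambda)+d+I\bigr)=\frac{e^{-\Delta}}{\sqrt{2\pi\mu'(\lambda+z)}}\Bigl(\int_Ie^{-zt}dt+o(1)\Bigr).
\]
Here $z$ and $\Delta$ do not depend on $I$, $|z|\le C|d|/n\le1/2$, and $0\le\Delta\le Cd^2/n$.
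\end{lemma}

\begin{proof}
For $|\lambda|\le1$ and $i\in B$, the characteristic function of $\sigma_iX_i$ under $P_\lambda$ has squared modulus $1-\sin^2(fX_i)/\cosh^2(\lambda X_i)$. By \eqref{sin}, that of $S_B$ is at most $e^{-cnf^2}$ in modulus on any fixed compact set. The central limit theorem and dominated convergence in \eqref{fourier} give
\begin{equation}\label{llt0}
P_\lambda\bigl(S_B-\mu(\lambda)\in I\bigr)=\frac{|I|+o(1)}{\sqrt{2\pi\mu'(\lambda)}},
\end{equation}
uniformly in $|\lambda|\le1$. Now define $z$ by $\mu(\lambda+z)=\mu(\lambda)+d$. On the spins in $B$,
\[
\frac{dP_\lambda}{dP_{\lambda+z}}=e^{-\Delta-z(S_B-\mu(\lambda+z))},\qquad
\Delta=\int_\lambda^{\lambda+z}\bigl(\mu(\lambda+z)-\mu(t)\bigr)dt\in[0,zd].
\]
It remains to apply \eqref{llt0} at $\lambda+z$ to the pieces of a fine partition of $I$.
\end{proof}

Next put $w=n^{3/5}$ and split the indices into
\[
H=\{i:|X_i|>w\},\qquad R=\{i:|X_i|\le w\}.
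\]
Let $h(u)=\frac{1+u}2\log(1+u)+\frac{1-u}2\log(1-u)$, so that $u^2/2\le h(u)\le u^2$ on $[-1,1]$. Define
\[
J(y)=\min\Bigl\{\sum_{i\in R}h(u_i):\ u\in[-1,1]^R,\ u\cdot X_R=y\Bigr\},
\]
with $J(y)=\infty$ if there is no such $u$. This function is even and convex. For $|y|<\sum_R|X_i|$ the minimizer is $u(y)=(\tanh\lambda X_i)_{i\in R}$ for a unique $\lambda=\lambda(y)$. On the spins in $R$ we then have
\begin{equation}\label{tilt}
\frac{dP_0}{dP_\lambda}=e^{-J(y)-\lambda(S_R-y)},\qquad J(y)\le|u(y)|^2\le2J(y).
\end{equation}
Let $y_0$ be the point with $\lambda(y_0)=1/2$. The indices in $B$ alone give $J(y_0)\ge c_1n$ for some constant $c_1>0$ and all large $n$.

\begin{lemma}\label{rate}
Almost surely, for every interval $I$ and all large $n$, the following holds for all $y$.
\begin{enumerate}
\item[(a)] $P_0(S_R\in y+I)\le C\exp(-\min\{J(y),c_1n\})$.
\item[(b)] If $J(y)<c_1n$, then $P_0(S_R\in y+I)\ge\exp(-J(y)-n^{1/4})$. Conditioned on this event, the spins in $R$ have density at most $\exp(n^{1/4})$ with respect to $P_{\lambda(y)}$.
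\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{tilt}, used at $y$ if $|y|\le y_0$ and at $\pm y_0$ otherwise. In (b) we have $|\lambda|\le1/2$ for $\lambda=\lambda(y)$, so by \eqref{tilt} it suffices to prove
\begin{equation}\label{land}
P_\lambda(S_R\in y+I)\ge\exp(-Cn^{1/5}).
\end{equation}
Under $P_\lambda$ the centered summands of $S_{R\setminus B}$ are bounded by $2w$, and the variance $V$ of this sum is at most $nw^2$. The sum lies within $40w$ of its mean with probability at least $n^{-1/2}$. If $\sqrt V\le20w$, this follows from Chebyshev's inequality. Otherwise the normal approximation gives mass at least $9w/\sqrt V$ to deviations of at most $20w$, while the Berry--Esseen error is at most $4w/\sqrt V$. Condition on such a value of $S_{R\setminus B}$. Lemma \ref{llt} with $|d|\le40w$ then gives \eqref{land}, since $w^2/n=n^{1/5}$.
\end{proof}

\subsection{Balancing the Large Weights}\label{s:balance}

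Under \T1 the set $H$ is small. Indeed, by Remark \ref{rem} the function $\ell(x)=\int_0^xF$ satisfies $x\ell'(x)/\ell(x)\to0$. Hence $xF(x)\le\ell(x)=x^{o(1)}$, and
\begin{equation}\label{few}
|H|\le n^{9/20}\quad\text{whp}.
\end{equation}

For a real vector $x$ and $s>0$, define
\[
\|x\|_{(s)}=\max\{u\cdot x:\ \max_i|u_i|\le1,\ |u|^2\le s\}.
\]
This is the interpolation norm that Montgomery-Smith \cite{MS} used to describe the tails of Rademacher sums. The choice $u_i=\sqrt{s/n}\,\operatorname{sign}X_i$ shows that, for large $n$,
\begin{equation}\label{dust}
\|X_B\|_{(s)}\ge c\sqrt{sn}\qquad(s\le n).
\end{equation}
Let $X^{<i}$ be the vector of those weights that are smaller than $X_i$ in modulus. Let $M=\max_i|X_i|$, and let $X^-$ be $X$ with its entry of largest modulus removed. The next lemma gives the meaning of \T\gamma.

\begin{lemma}\label{tail}
Let $1/2\le\gamma\le1$.
\begin{enumerate}
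\item[(a)] If \T\gamma{} holds and $\varepsilon>0$, then whp $|X_i|\le\varepsilon\|X^{<i}\|_{(n^\gamma)}$ for all $i\in H$.
\item[(b)] If \T\gamma{} fails, then for every sufficiently small $\delta>0$ there are infinitely many $n$ for which the event
\begin{equation}\label{bad}
\|X^-\|_{(s)}\le M/4,\qquad\text{where } s=\tfrac12(n/\delta)^\gamma,
\end{equation}
has probability at least $\delta/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a vector $b$ with entries in $[0,1]$ and $r>0$, put $Z=\sum_j\min\{b_j,rb_j^2\}$. Then for every $s'>0$,
\begin{equation}\label{Z}
\|b\|_{(s')}\ge\min\{Z,\sqrt{s'Z/r}\},\qquad\|b\|_{(r)}\le Z+\sqrt Z .
\end{equation}
For the first bound, rescale the vector $u_j=\min\{1,rb_j\}$, which has $u\cdot b=Z$ and $|u|^2\le rZ$. For the second, use $|u_j|\le1$ where $b_j>1/r$, and Cauchy--Schwarz elsewhere.

We apply \eqref{Z} with $b_j=x^{-1}|X_j|\one_{|X_j|<x}$ and $r=F(x)^{-\gamma}$. The summands of $Z$ are then independent, lie in $[0,1]$, and have mean $F(x)\Phi_\gamma(x)$.

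(a) We may assume that the weights are unbounded. Let $\phi_n=\inf_{x>w}\Phi_\gamma(x)$, which tends to infinity, and fix $\delta\in(0,1)$. Condition on $|X_i|=x>w$, and suppose that $t=nF(x)\ge\delta$. Then $r\le n^\gamma/\delta$ and $\EX Z\ge t\phi_n/2$. By Chernoff's bound, $Z\ge t\phi_n/4$ except with probability $e^{-t\phi_n/16}$. In that case \eqref{Z} gives $\|b\|_{(n^\gamma)}\ge1/\varepsilon$ for large $n$. Since $F(|X_i|)$ is uniform on $[0,1]$, a union bound over $i$ shows that the assertion fails with probability at most
\[
\delta+\int_\delta^\infty e^{-t\phi_n/16}\,dt=\delta+o(1).
\]

(b) Let $x\to\infty$ along a sequence on which $\Phi_\gamma(x)\le C$, and set $n=\lceil\delta/F(x)\rceil$. Then $r\ge s$ for large $x$. The probability that exactly one weight exceeds $x$ in modulus tends to $\delta e^{-\delta}$. Given this event, $Z$ has mean at most $2C\delta$, so $Z\le1/25$ with probability at least $1-50C\delta$. In that case \eqref{Z} gives $\|X^-\|_{(s)}\le x/4\le M/4$.
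\end{proof}

The least cost of balancing the weights in $H$ is
\[
J_*=\min_{\omega\in\{-1,1\}^H}J(a-\omega\cdot X_H).
\]

\begin{proposition}\label{flat}
Assume \T\gamma{} for some $1/2\le\gamma\le1$. Then $J_*$ and $\log(2^n/\Lambda_n)$ are $o(n^\gamma)$ in probability. Moreover, for every interval $I$,
\begin{equation}\label{flateq}
\Lambda_n^{-1}\,\#\{\sigma\in\{-1,1\}^n:\ \sigma\cdot X\in a+I\}\to|I|\quad\text{in probability}.
\end{equation}
\end{proposition}

\begin{proof}
Fix a small $\varepsilon>0$, and let $x_1>x_2>\cdots$ be the moduli of the weights in $H$. Add them in this order, giving each the sign opposite to the current sum. Let $k$ be the last step at which $x_k$ is at least the modulus of the current sum. By Lemma \ref{tail}(a), whp the resulting signs $\omega$ satisfy
\[
|\omega\cdot X_H|\le x_k-\sum_{j>k}x_j
\le\varepsilon\Bigl(\sum_{j>k}x_j+\|X_R\|_{(n^\gamma)}\Bigr)-\sum_{j>k}x_j
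\le\varepsilon\|X_R\|_{(n^\gamma)} .
\]
The final bound is trivial if $H$ is empty. By \eqref{dust} we also have $a\le\varepsilon\|X_R\|_{(n^\gamma)}$. Scaling a maximizer in the definition of the norm, we get $u$ with $u\cdot X_R=a-\omega\cdot X_H$ and $|u|^2\le4\varepsilon^2n^\gamma$. Thus $J_*\le4\varepsilon^2n^\gamma$ whp. Lemma \ref{rate}(b) gives
\[
2^{-n}\Lambda_n\ge2^{-|H|}\exp(-J_*-n^{1/4}),
\]
and \eqref{few} completes the proof of the first assertion.

To prove \eqref{flateq}, condition on the spins outside $B$ and put $y=a-S_{B^c}$. Fix $0<\delta<c_0$. By Hoeffding's inequality, the values with $|y|>\delta n$ contribute at most $2e^{-c\delta^2n}$ to $P_0(\sigma\cdot X\in a+I)$. This is negligible compared with $2^{-n}\Lambda_n=e^{-o(n)}$. For $|y|\le\delta n$, Lemma \ref{llt} with $\lambda=0$ gives
\[
P_0(S_B\in y+I)=\bigl(|I|+O(\delta)+o(1)\bigr)\,P_0(S_B\in y+[0,1]).
\]
Average over $y$ and let $\delta\to0$.
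\end{proof}

\subsection{Poisson Convergence}\label{s:poisson}

In this subsection we assume \D{} and \T1. Fix $W>0$ and an integer $m\ge1$, and put $p=2^{1-m}W$. Write $X=(U,Y)$ and $\sigma=(\zeta,\tau)$, where $U$ and $\zeta$ are the first $m$ coordinates. Thus $\zeta$ ranges over the $2^{m-1}$ sign vectors with $\zeta_1=1$. Let
\[
\Lambda'=2^m\,\#\{\tau:\ a\le\tau\cdot Y\le a+1\}.
\]
Conditioning on $U$ and applying \eqref{flateq} to $Y$, we see that $\Lambda'/\Lambda_n\to1$ in probability.

For $t\in\R$, call $\tau$ a \emph{hit at $t$} if
\[
e(t,\tau):=\Lambda'\,(|t+\tau\cdot Y|-a)\in[0,W],
\]
and let $N(t)$ be the number of hits at $t$. These objects depend only on $Y$. The levels that we wish to study are the hits at the points $t=\zeta\cdot U$.

For an interval $I$, let $\nu_I$ be the equal mixture of the uniform measures on the two sets $\{\tau:\pm a-\tau\cdot Y\in I\}$. By \eqref{flateq} and the symmetry $\tau\to-\tau$, each set has $(2^{-m}|I|+o(1))\Lambda'$ elements. A given $\tau$ is a hit on two intervals of length $W/\Lambda'$, with endpoints at $\pm a-\tau\cdot Y$. On each of them $e(t,\tau)$ runs linearly through $[0,W]$. By \eqref{flateq} again, only $o(\Lambda')$ of these intervals contain an endpoint of $I$. Therefore
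\begin{equation}\label{ref}
\int_I\ \sum_{\tau\text{ hit at }t}\delta_{(e(t,\tau),\tau)}\,dt=p|I|\,\bigl(\mathrm{Unif}[0,W]\otimes\nu_I\bigr)+o(1),
\end{equation}
where the error tends to zero in total variation, in probability. In particular $\int_IN\to p|I|$.

The next lemma says that hits seldom coincide. It is the only place where \D{} is used.

\begin{lemma}\label{pairs}
There is a constant $C_0$, depending only on $\rho$, with the following property. For every interval $I$ there are events $G_n$, determined by $Y$, such that $\PR(G_n)\to1$ and
\[
\EX\Bigl[\one_{G_n}\int_IN(t)(N(t)-1)\,dt\Bigr]\le C_0p^2|I| .
\]
\end{lemma}

\begin{proof}
Choose $\eta>0$ so that, for large $n$, at most $2^{n/8}$ vectors in $\{0,\pm1\}^{n-m}$ have support of size at most $4\eta n$. By \D, whp $\rho(X_i)\le2^{n/8}$ for all $i$. For $v\ne0$ in $\{0,\pm1\}^{n-m}$, the probability that this happens and that $v\cdot Y$ is within $2^{-n/2}$ of $\{0,\pm a\}$ is at most $6\cdot2^{-3n/8}$. So whp no such $v$ with support of size at most $4\eta n$ comes this close. If $\tau\neq\tau'$ are hits at the same point, then $\frac12(\tau-\tau')\cdot Y$ is within $W/\Lambda'=2^{-n+o(n)}$ of $\{0,\pm a\}$. Hence whp any two hits at the same point differ in more than $4\eta n$ coordinates.

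Choose $K'$ so that $\Omega=\{x:|x|\le K',\ \rho(x)\le K'\}$ has probability greater than $1-\eta$. For $i>m$, let $Y^i$ be $Y$ with $X_i$ removed, and define
\begin{align*}
\Lambda_i'&=2^{m+1}\#\{\bar\tau:\ a\le\bar\tau\cdot Y^i\le a+1\},\\
N_i(t)&=\#\{\bar\tau:\ \Lambda_i'(|t+\bar\tau\cdot Y^i|-a)\in[0,2W]\}.
\end{align*}
As above, $\Lambda_i'/\Lambda'\to1$, and $N_i(t)\,dt$ converges vaguely to $p\,dt$, both in probability. Applying the product of this measure with itself to a parallelogram, we obtain
\[
Z_i:=\int_I\int_{-K'}^{K'}N_i(t+x)N_i(t-x)\,dx\,dt\to2K'p^2|I|\quad\text{in probability}.
\]
Call $i$ \emph{good} if $X_i\in\Omega$, $\Lambda_i'\le2\Lambda'$ and $Z_i\le3K'p^2|I|$. By the law of large numbers, exchangeability and Markov's inequality, whp all but $2\eta n$ indices are good.

Let $G_n$ be the event that any two hits at the same point differ in at least $2\eta n$ good coordinates. We have shown that $\PR(G_n)\to1$. At most $2N_i(t+X_i)N_i(t-X_i)$ ordered pairs of hits at $t$ differ in a given good coordinate $i$. So on $G_n$,
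\[
\int_IN(N-1)\le\frac1{\eta n}\sum_{i>m}\one_{Z_i\le3K'p^2|I|}\,\one_{X_i\in\Omega}\int_IN_i(t+X_i)N_i(t-X_i)\,dt .
\]
Since $N_i$ and $Z_i$ are independent of $X_i$, each summand has mean at most $3K'^2p^2|I|$. The lemma follows with $C_0=3K'^2/\eta$.
\end{proof}

A \emph{statistic} is a sequence $\Psi_n$ of measurable $[0,1]$-valued functions of $Y$ and of $k$ pairs $(e_j,\tau^j)$. Given intervals $I_1,\dots,I_k$, its \emph{reference mean} is its expectation when, conditionally on $Y$, the pairs are independent with laws $\mathrm{Unif}[0,W]\otimes\nu_{I_j}$.

\begin{lemma}\label{transfer}
Suppose that for all $I_1,\dots,I_k$ the reference mean of $\Psi_n$ lies between $\beta_n-o(1)$ and $\beta_n'+o(1)$, where $\beta_n$ and $\beta_n'$ do not depend on the intervals. Let $\zeta^1,\dots,\zeta^k$ be linearly independent. Then
\[
p^k\beta_n-C_0kp^{k+1}-o(1)\le\EX\Bigl[\Psi_n\prod_{j=1}^k\one_{N(\zeta^j\cdot U)=1}\Bigr]\le p^k\beta_n'+o(1),
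\]
where $\Psi_n$ is evaluated at the unique hits. Furthermore,
\begin{equation}\label{double}
\PR\bigl(N(\zeta\cdot U)\ge2\text{ for some }\zeta\bigr)\le C_0W^22^{1-m}+o(1).
\end{equation}
\end{lemma}

\begin{proof}
The vector $(\zeta^j\cdot U)_{j\le k}$ is independent of $Y$ and has a density $g$ on $\R^k$ that does not depend on $n$. The expectation is therefore $\int gV_n$, where
\[
V_n(t_1,\dots,t_k)=\EX\Bigl[\Psi_n\prod_j\one_{N(t_j)=1}\Bigr]\in[0,1].
\]
Finite mixtures of uniform densities on boxes approximate $g$ in $L^1$. We may thus assume that $g$ is uniform on $I_1\times\dots\times I_k$. Since the integrand is bounded, we may also discard events of probability $o(1)$. We restrict to an event on which the events of Lemma \ref{pairs} occur and the errors in \eqref{ref} are uniformly $o(1)$, for each $I_j$.

Replace $\Psi_n\prod_j\one_{N(t_j)=1}$ by the sum of $\Psi_n$ over all choices of one hit at each $t_j$. By \eqref{ref}, the expected integral of this sum over the box is $p^k\prod_j|I_j|$ times the reference mean, up to $o(1)$. The replacement increases the integral by at most
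\[
\sum_j\int_{I_j}N(N-1)\ \prod_{l\ne j}\int_{I_l}N ,
\]
and Lemma \ref{pairs} gives the stated bounds. The same argument, applied to the function $t\mapsto\PR(N(t)\ge2)$, gives $\PR(N(\zeta\cdot U)\ge2)\le C_0p^2+o(1)$. Summing over $\zeta$ proves \eqref{double}.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{main}(i)]
Let $\mathcal Z=\{\zeta:N(\zeta\cdot U)=1\}$. Let $\Psi_n$ be a statistic whose reference means are all $\beta_n+o(1)$. Write $\approx$ for equality up to an error that vanishes when $n\to\infty$ and then $m\to\infty$. We claim that
\begin{equation}\label{fact}
\EX\sum_{\zeta^1,\dots,\zeta^k\in\mathcal Z\text{ distinct}}\Psi_n\approx W^k\beta_n .
\end{equation}

We count the linearly dependent tuples as in \cite[Section 6]{BCP}. Suppose a tuple of distinct vectors has rank $r<k$, and write $r$ independent members as the rows of a matrix. If $\sum_jc_j\delta_j=\pm1$ for all $\delta\in\{-1,1\}^r$, then squaring shows that exactly one $c_j$ is nonzero. So if all $2^r$ sign patterns occurred as columns, the only sign vectors in the row space would be the rows and their negatives. This is impossible, since the members of the tuple are distinct and have first coordinate $1$. Hence some pattern is missing. Also, an $r$-dimensional space contains at most $2^r$ sign vectors. There are therefore $O_k(2^{mr}(1-2^{-r})^m)$ tuples of rank $r$.

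By Lemma \ref{transfer} with the constant statistic, each such tuple contributes at most $p^r+o(1)$. Their total contribution is $\approx0$. The independent tuples number $(1-o(1))2^{(m-1)k}$ as $m\to\infty$, and $2^{m-1}p=W$. Lemma \ref{transfer} now gives \eqref{fact}.

We may add $l$ unused arguments to $\Psi_n$ without changing its reference means. The Bonferroni inequalities therefore turn \eqref{fact} into
\begin{equation}\label{janossy}
\EX\Bigl[\one_{|\mathcal Z|=k}\sum_{\zeta^1,\dots,\zeta^k\in\mathcal Z\text{ distinct}}\Psi_n\Bigr]
\approx\sum_{l\ge0}\frac{(-1)^l}{l!}W^{k+l}\beta_n=e^{-W}W^k\beta_n .
\end{equation}
Take $\Psi_n$ to be a continuous function of $e_1,\dots,e_k$. Then \eqref{janossy} says that $|\mathcal Z|$ is asymptotically Poisson with mean $W$, and that the positions of the hits are asymptotically independent and uniform on $[0,W]$. By \eqref{double}, these hits are all the levels in the window, outside an event of probability $\approx0$. Since $\Lambda'/\Lambda_n\to1$ for each $m$, and $W$ is arbitrary, \eqref{energy} holds with $L_n=\sqrt n\Lambda_n$.
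\end{proof}

We record a consequence for the first two levels. Let $\tau^{(j)}$ denote the last $n-m$ coordinates of $\sigma^{(j)}$. Let $\mathcal A_n$ be an event depending on $(Y,\tau^1,\tau^2)$ whose reference probabilities are all at most $\beta_n+o(1)$. The window contains fewer than two levels with limiting probability $(1+W)e^{-W}$, and any two distinct vectors $\zeta$ are linearly independent. Lemma \ref{transfer} and a union bound give
\begin{equation}\label{two}
\PR\bigl((Y,\tau^{(1)},\tau^{(2)})\in\mathcal A_n\bigr)\le(1+W)e^{-W}+C_0W^22^{1-m}+W^2\beta_n+o(1).
\end{equation}

\subsection{Overlap Estimates}

We use the forward and reverse hypercontractive inequalities in the following form; see \cite[Chapters 9 and 10]{OD} and \cite[Section 3]{MORSS}. Let $0\le\theta<1$, and let $(\sigma,\sigma')$ have law $4^{-n}\prod_i(1+\theta\sigma_i\sigma_i')$. For $A,A'\subset\{-1,1\}^n$ and $q=4^{-n}|A||A'|$,
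\begin{equation}\label{hyper}
q^{1/(1-\theta)}\le\PR(\sigma\in A,\ \sigma'\in A')\le q^{1/(1+\theta)} .
\end{equation}
We apply this with $\theta$ of order $n^{-1/2}$, the scale at which Chakrabarti and Regev \cite{CR} studied inner products between large sets.

\begin{lemma}\label{gauss}
Let $k$ be fixed, and let $\sigma^1,\dots,\sigma^k$ be independent and uniform on subsets of $\{-1,1\}^n$, each of size at least $2^ne^{-\kappa}$. For $n\ge4$ and $x>0$,
\begin{equation}\label{overlaptail}
\PR\bigl(|\sigma^1\cdot\sigma^2|>4\kappa+x\sqrt n\bigr)\le4e^{-x}.
\end{equation}
If $\kappa=o(\sqrt n)$, then the variables $n^{-1/2}\sigma^i\cdot\sigma^j$, $i<j$, converge jointly to independent standard normal variables.
\end{lemma}

\begin{proof}
For $\theta=\tanh z$ we have $\prod_i(1+\theta\sigma_i\sigma_i')=e^{z\sigma\cdot\sigma'}/\cosh^nz$. Divide \eqref{hyper} by $q$, and replace $A'$ by $-A'$ when $z<0$. This gives
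\[
\bigl|\log\EX e^{z\sigma^1\cdot\sigma^2}-n\log\cosh z\bigr|\le4|z|\kappa\qquad(|z|\le1/2).
\]
The choice $z=\pm n^{-1/2}$ proves \eqref{overlaptail}. If $\kappa=o(\sqrt n)$, the choice $z=t/\sqrt n$ shows that the moment generating function of $n^{-1/2}\sigma^1\cdot\sigma^2$ tends to $e^{t^2/2}$.

This conclusion persists if the two sets are replaced by arbitrary subsets of relative size at least $1/n$. Let $g:\R\to[0,1]$ be continuous, with standard normal mean $\bar g$. It follows that
\[
\EX\bigl[(g(n^{-1/2}\sigma^1\cdot\sigma^2)-\bar g)\,\varphi_1(\sigma^1)\varphi_2(\sigma^2)\bigr]\to0
\]
uniformly over indicator functions $\varphi_1,\varphi_2$, and hence over all functions with values in $[0,1]$. In $\EX\prod_{i<j}g_{ij}(n^{-1/2}\sigma^i\cdot\sigma^j)$ we can therefore replace the factors by the constants $\bar g_{ij}$ one at a time, conditioning each time on the other $k-2$ configurations.
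\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{main}(ii) and (iii)]
Under \T\gamma, Proposition \ref{flat} shows that each $\nu_I$ is a mixture of two uniform measures to which Lemma \ref{gauss} applies with $\kappa=o(n^\gamma)$ in probability.

For $\gamma=1/2$, take
\[
\Psi_n=g(e_1,\dots,e_k)\prod_{i<j}g_{ij}(n^{-1/2}\tau^i\cdot\tau^j)
\]
with continuous $[0,1]$-valued factors. Its reference means converge to its mean under independent uniform positions and independent standard normal overlaps. The first $m$ spins change a rescaled overlap by at most $m/\sqrt n$. So \eqref{janossy} proves the joint convergence in (ii).

For $\gamma>1/2$, let $\mathcal A_n=\{|\tau^1\cdot\tau^2|>\varepsilon n^\gamma\}$. By \eqref{overlaptail}, we may use \eqref{two} with $\beta_n=0$. Let $n$, $m$ and $W$ tend to infinity, in that order.
\end{proof}

\subsection{Necessity of the Tail Conditions}

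Suppose first that \T1 fails. Apply Lemma \ref{tail}(b) with $\gamma=1$ and $\delta\le1/2$. Then $s\ge n$, so on the event \eqref{bad} the moduli of all the other weights sum to at most $M/4$. This sum is at least $cn$ whp, so we may assume $a\le M/4$. Every value $|\sigma\cdot X|$ lies in $[3M/4,5M/4]$. Hence
\[
E^{(l)}-\alpha\le3(E^{(1)}-\alpha)\qquad\text{for all }l.
\]
This happens with probability at least $\delta/2-o(1)$ along a subsequence, whereas $\PR(\Gamma_l\le3\Gamma_1)\to0$ as $l\to\infty$. So the energy property fails. On the same event, the best partition isolates the largest weight, and the second best differs from it by the smallest weight. Thus $|\sigma^{(1)}\cdot\sigma^{(2)}|=n-2$, and the overlap statements in (ii) and (iii) fail too.

It remains to treat the case in which \T1 holds and \T\gamma{} fails, where $1/2\le\gamma<1$. A lower bound on the mean overlap would not be enough, since the mean could come from rare pairs. The next lemma bounds the overlap of most pairs.

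\begin{lemma}\label{large}
Assume \T1, and fix $1/2\le\gamma<1$, $\delta\in(0,1)$ and intervals $I,I'$. Given $X$, let $\sigma$ and $\sigma'$ be independent and uniform on the subsets $\{\sigma\cdot X\in a+I\}$ and $\{\sigma\cdot X\in a+I'\}$ of $\{-1,1\}^n$. On the event \eqref{bad}, outside an event of probability $o(1)$,
\[
\PR\bigl(|\sigma\cdot\sigma'|<s/8\ \big|\ X\bigr)\le C_1\delta+o(1),
\]
where $C_1$ is an absolute constant. This holds for any sequence $0\le a=O(\sqrt n)$.
\end{lemma}

\begin{proof}
We have $\sqrt n/2\le s=o(n)$, and $|H|=o(s)$ by \eqref{few}. By \eqref{bad} and \eqref{dust}, $M\ge cn^{3/4}$. So the largest weight belongs to $H$, and $M\ge2a$.

Suppose that $\omega\cdot X_H+u\cdot X_R=a$, with $\omega\in\{-1,1\}^H$ and $u\in[-1,1]^R$. Delete the coordinate of the largest weight from $(\omega,u)$. The inner product of the remaining vector with $X^-$ has modulus at least $M/2$, which exceeds $\|X^-\|_{(s)}$. Therefore $|H|+|u|^2>s$. Together with Proposition \ref{flat}, this gives
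\begin{equation}\label{Jstar}
s/4\le J_*=o(n).
\end{equation}

Let $\omega$ be the restriction of $\sigma$ to $H$. By Lemma \ref{rate}, the probability that $J(a-\omega\cdot X_H)>2J_*$ is at most $C2^{|H|}\exp(-J_*+n^{1/4})$, which tends to zero. The same holds for the restriction $\omega'$ of $\sigma'$. Condition on values $\omega,\omega'$ for which both costs are at most $2J_*$, and let $u,u'$ be the corresponding minimizers. By \eqref{tilt},
\[
J_*\le|u|^2\le4J_*,\qquad J_*\le|u'|^2\le4J_* .
\]
We have $u_i=\tanh\lambda X_i$ and $u_i'=\tanh\lambda'X_i$. So all products $u_iu_i'$ have the same sign, and one vector dominates the other coordinatewise in modulus. It follows that
\begin{equation}\label{aligned}
|u\cdot u'|\ge\min\{|u|^2,|u'|^2\}\ge J_* .
\end{equation}

Write $\sigma_R=u+\xi$ and $\sigma'_R=u'+\xi'$. Let $\Sigma$ and $\Sigma'$ be the conditional expectations of $\xi\xi^{\mathsf T}$ and $\xi'\xi'^{\mathsf T}$. We bound their eigenvalues. Under $P_\lambda$, Hoeffding's lemma gives $E_\lambda e^{v\cdot\xi}\le e^{|v|^2/2}$ for all $v$. Let $\Pi$ be an orthogonal projection of rank $k$. Taking $v=\Pi g/\sqrt2$ and averaging over a standard Gaussian vector $g$, we get $E_\lambda\exp(|\Pi\xi|^2/4)\le2^{k/2}$. Lemma \ref{rate}(b) and Jensen's inequality then give
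\[
\operatorname{tr}(\Pi\Sigma)\le4n^{1/4}+2k .
\]
So the $k$-th largest eigenvalue of $\Sigma$ is at most $2+4n^{1/4}/k$, and likewise for $\Sigma'$. For large $n$, the conditional second moments therefore satisfy
\[
\EX(\xi\cdot\xi')^2=\operatorname{tr}(\Sigma\Sigma')\le9n,\qquad
\EX(u\cdot\xi')^2+\EX(\xi\cdot u')^2\le40n^{1/4}J_* .
\]

Finally, expand
\[
\sigma\cdot\sigma'=u\cdot u'+\omega\cdot\omega'+u\cdot\xi'+\xi\cdot u'+\xi\cdot\xi' .
\]
Here $|\omega\cdot\omega'|\le J_*/8$. By \eqref{Jstar} and \eqref{aligned}, the inequality $|\sigma\cdot\sigma'|<s/8$ forces one of the last three terms to exceed $J_*/8$ in modulus. By Chebyshev's inequality, this has probability at most $576\,n/J_*^2+o(1)$. Since $n/J_*^2\le16n/s^2\le64\delta$, the lemma follows.
\end{proof}

To finish the proof of Theorem \ref{main}, take $\delta$ small, put $W=2\log(1/\delta)$, and choose $m$ so that $C_0W^22^{1-m}\le\delta^2$. Let $\mathcal E_n$ be the event \eqref{bad} for the $n-m$ weights $Y$, with $s=\frac12((n-m)/\delta)^\gamma$. By Lemma \ref{tail}(b), $\PR(\mathcal E_n)\ge\delta/2$ along a subsequence. Let
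\[
\mathcal A_n=\mathcal E_n\cap\{|\tau^1\cdot\tau^2|<s/8\}.
\]
This event is unchanged when $\tau^1$ or $\tau^2$ is replaced by its negative. By Lemma \ref{large}, we may therefore apply \eqref{two} with $\beta_n=C_1\delta\,\PR(\mathcal E_n)$. For small $\delta$, the right side of \eqref{two} is at most $\PR(\mathcal E_n)/2$ for all large $n$ in the subsequence. Hence
\[
\limsup_{n\to\infty}\PR\Bigl(|\sigma^{(1)}\cdot\sigma^{(2)}|\ge\frac1{17}\Bigl(\frac n\delta\Bigr)^\gamma\Bigr)\ge\frac\delta4 .
\]
For $\gamma>1/2$ this proves necessity in (iii). For $\gamma=1/2$ it rules out a standard normal limit of $Q_{12}$, which would bound the left side by $2e^{-1/(578\delta)}$. This proves necessity in (ii). \qed

\section{Examples and the Energy Scale}

\subsection{Proof of Corollary \ref{moments}}

Restricting the expectation in $\Phi_\gamma$ to a fixed range of values of $|X_1|$ gives, for large $x$,
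\[
\Phi_\gamma(x)\ge c\min\Bigl\{\frac1{xF(x)},\ \frac1{x^2F(x)^{1+\gamma}}\Bigr\}.
\]
A finite moment of order $2/(1+\gamma)$ implies $F(x)=o(x^{-2/(1+\gamma)})$, and hence \T\gamma. This proves (i).

For (iii), restrict the expectation to $\varepsilon x<|X_1|\le x$. Regular variation gives
\[
\liminf_{x\to\infty}\Phi_{1/2}(x)\ge\int_\varepsilon^1\theta t^{-\theta}\,dt ,
\]
which diverges as $\varepsilon\to0$ if $\theta\ge1$. If $\theta<1$, Karamata's theorem \cite{BGT} shows that the ratio in Remark \ref{rem} tends to $\theta/(1-\theta)$, so \T1 fails.

For the first example in (ii), choose $q$ with $\max\{p,1\}<q<4/3$. Let $x_1=2$ and $x_{k+1}=e^{x_k}$. Set $\rho=x_k^{-q}$ on $[x_k,x_k+1]$, and spread the remaining mass uniformly on $[0,1]$. This density is bounded and has finite moments of all positive orders below $q$, so the energy property holds. On the other hand, for $k\ge2$,
\[
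\Phi_{1/2}(x_k)\le x_k^{3q/2-2}(1+\log x_k)^2\to0 ,
\]
so the overlap property fails. For the second example, take a Pareto density of index $\theta\in(p,1)$. \qed

\subsection{Proof of Theorem \ref{density}}

We show that both properties fail whenever
\begin{equation}\label{spike}
\limsup_{t\to\infty}t\,\PR(|X_1|\le e^{-t})>0 .
\end{equation}
Take $n=\lfloor t/2\rfloor$ along a suitable sequence of $t$. With probability bounded away from zero, some weight has modulus at most $e^{-2n}$.

Call $i$ \emph{regular} if $\rho(X_i)\le n$. Whp all but $o(n)$ indices are regular. Integrating over one regular weight and taking union bounds, we find that whp the following hold:
\begin{enumerate}
\item[(a)] no $\sigma\in\{-1,1\}^n$ has $|\sigma\cdot X-a|\le e^{-n}$;
\item[(b)] no $v\in\{0,\pm1\}^n$ with a regular index in its support has $|v\cdot X|\le e^{-2n}$.
\end{enumerate}
The two union bounds are $2n^22^ne^{-n}$ and $2n^23^ne^{-2n}$.

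By (a), $\sqrt n(E^{(1)}-\alpha)>e^{-n}$. Moving the tiny weight in $\sigma^{(1)}$ to the other group gives another level above $\alpha$, so $\sqrt n(E^{(2)}-E^{(1)})\le2e^{-2n}$. Thus $(E^{(2)}-\alpha)/(E^{(1)}-\alpha)\le1+2e^{-n}$ with probability bounded away from zero, which contradicts \eqref{energy}. Next, choose the signs of $\sigma^{(1)}$ and $\sigma^{(2)}$ so that their inner products with $X$ are positive, and apply (b) to half their difference. They agree at every regular index, so $|Q_{12}|=(1-o(1))\sqrt n$. The overlap property therefore fails as well.

In (i), the set $\{\rho>e^t\}$ is an interval starting at $0$ of length at most $e^{-t}$. So the failure of \D{} implies \eqref{spike}.

For (ii), let $t_k$ increase rapidly and put $y_k=2e^{t_k}/t_k$. Set $\rho=y_k$ on $[e^{-t_k}/2,e^{-t_k}]$, and spread the remaining mass uniformly on $[1/2,1]$. The $k$-th interval has mass $1/t_k$, so \eqref{spike} holds. Its contribution to $\int\Theta(\rho)$ is at most $\Theta(y_k)/(y_k\log y_k)$, which is summable if $t_k$ grows fast enough. \qed

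\subsection{Proof of Theorem \ref{scale}}

Since $\Gamma_l/l\to1$, both $L_n(E^{(l)}-\alpha)/l$ and $\sqrt n\Lambda_n(E^{(l)}-\alpha)/l$ tend to $1$ in probability when $n\to\infty$ and then $l\to\infty$. Their ratio does not depend on $l$. This proves the first assertion.

Under $P_0$, the characteristic function of $\sigma\cdot X-a$ is $\varphi_n(f)=e^{-ifa}\prod_i\cos(fX_i)$. Averaging over the weights gives
\begin{equation}\label{cf}
\EX|\varphi_n(f)|\le\exp\bigl(-\tfrac n2\,\EX\sin^2(fX_1)\bigr).
\end{equation}

(i) If $v<\infty$, then almost surely $\sum_iX_i^2/n\to v$ and $M=o(\sqrt n)$. Hence $\varphi_n(u/\sqrt n)\to e^{-iu\alpha-vu^2/2}$, and the claim follows from \eqref{fourier} and \eqref{sin}. If $v=\infty$, then $f^{-2}\EX\sin^2(fX_1)\to\infty$ as $f\to0$, by Fatou's lemma. Now \eqref{fourier} and \eqref{cf} give $2^{-n}\EX\Lambda_n=o(n^{-1/2})$.

(ii) The decreasing rearrangement of $(|X_i|/b_n)_{i\le n}$ converges in distribution to $(\Gamma_k^{-1/\theta})_{k\ge1}$ in each finite set of coordinates \cite{LWZ}. The convergence holds in $\ell^2$, because Karamata's theorem gives
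\[
\lim_{n\to\infty} nb_n^{-2}\,\EX[X_1^2;|X_1|\le\varepsilon b_n]=O(\varepsilon^{2-\theta}).
\]
Also $a/b_n\to0$. Thus $\varphi_n(u/b_n)$ converges in distribution to $\prod_k\cos(u\Gamma_k^{-1/\theta})$, in the topology of locally uniform convergence.

For small $f>0$, we have $\EX\sin^2(fX_1)\ge c\,\PR(1/2<f|X_1|\le1)\ge c'F(1/f)$. By Potter's bounds \cite{BGT} and \eqref{cf}, there is $\varepsilon>0$ such that
\[
\EX|\varphi_n(u/b_n)|\le e^{-c|u|^{1/2}}\qquad(1\le|u|\le\varepsilon b_n).
\]
For $\varepsilon\le|f|\le f_0$, the bound \eqref{cf} is exponentially small in $n$. Substituting $f=u/b_n$ in \eqref{fourier} now gives $2^{-n}b_n\Lambda_n\Rightarrow G$.

Given $(\Gamma_k)$, the number $G$ is the value at $0$ of the continuous density of $\sum_k\sigma_k\Gamma_k^{-1/\theta}$, where the signs are independent and uniform. The odd terms have an integrable characteristic function, since $\Gamma_k\sim k$, and so have a continuous density. The sum of the even terms has support $\R$, because its coefficients are square summable but not summable. Hence $G>0$. Moreover, $G$ equals the density of $\sum_{k\ge2}\sigma_k\Gamma_k^{-1/\theta}$ at the point $\Gamma_1^{-1/\theta}$. Given the other points, $\Gamma_1$ is uniform on $(0,\Gamma_2)$, and this value tends to zero as $\Gamma_1\to0$. So $G$ is not constant.

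Finally, a statistic may depend on $Y$. Multiplying $\Psi_n$ in \eqref{janossy} by a continuous $[0,1]$-valued function of $2^{-n}b_n\Lambda'$ shows that the rescaled energies are asymptotically independent of $2^{-n}b_n\Lambda_n$. For $\alpha=0$ this gives the limit law of the optimum. \qed

\section{Open problems}

\subsection{Deterministic scales}
Under \D, Theorem \ref{scale} shows that the scale can be taken deterministic when the variance is finite, and that it cannot for regularly varying tails with $1\le\theta<2$. We have not characterized the laws that admit some deterministic scale. The natural candidate is L\'evy's condition \T0. The main difficulty is to show that $\Lambda_n$ must fluctuate whenever \T0 fails, however irregular the tail.

\subsection{Irregular and singular laws}
Condition \D{} depends only on the distribution of the values of $\rho$, and Theorem \ref{density} shows that it is sharp among conditions of that kind. We do not claim that it is necessary for each individual density. It would be interesting to find an exact criterion for arbitrary laws, including singular continuous ones. Our proof does not cover the latter, since Lemmas \ref{pairs} and \ref{transfer} both integrate against a density.

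\end{document}
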